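# A Short Hardness Proof for the (k, s) Support Total Variation Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the complexity of the $(k,s)$ support total variation norm, the tight convex relaxation of joint sparsity, $\ell_2$ and total variation constraints on a graph. Belilovsky, Argyriou, Varoquaux and Blaschko proved that its dual is NP-hard to compute by converting it into a graph partitioning problem and reducing from three-terminal cut. We give a direct reduction from Clique whose analysis consists of one degree count and the Cauchy–Schwarz inequality. With more padding, the same construction covers the case $k=d$ treated in the original proof. It also gives hardness of the norm itself.

**Keywords** Structured sparsity · $k$-support · Total variation · NP-hardness · Clique

## 1 Introduction

A natural way to design a regularizer is to take the convex hull of the signals one wishes to favour. For sparse vectors of bounded length this produces the $k$-support norm, which can be evaluated by sorting (Argyriou et al, 2012). Belilovsky et al (2015) also bound the number of edges of a graph across which the signal changes, and obtain the $(k,s)$ *support total variation norm*. Their Theorem 1 states that its dual is NP-hard to compute, and their Corollary 1 states the same for the norm.

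Their argument dualizes an infimal convolution, computes projections onto piecewise constant signals, and arrives at an energy on graph partitions. It then reduces from three-terminal cut, whose hardness is a theorem of Dahlhaus et al (1994). The terminals receive weights $1,10,100$ and many leaves of weight zero, and the energy is estimated for each of the five ways of grouping the terminals.

Two earlier results are closely related. Tillmann et al (2014) show that projection onto $\{w:\|Dw\|_0\le s\}$ is NP-hard, starting from the hardness of minimizing the number of violated linear equations. This implies hardness of the dual norm for general matrices $D$, but does not address incidence matrices. Fomin et al (2013, Theorem 13) show that it is NP-hard to find a small vertex set that contains a given terminal and has few outgoing edges. That problem can be expressed through the dual norm of a coordinate vector. The work then lies in their reduction, which starts from Clique on regular graphs and uses a large auxiliary clique with vertex and edge gadgets.

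We use none of these results. Instead we work with the definition of the dual norm and read a clique off the support of a maximizer. The only outside input to our proof of the theorem is the NP-completeness of Clique: given a graph and an integer $q$, decide whether some $q$ vertices are pairwise adjacent (Karp, 1972). The underlying count, that among $q$ vertices of equal degree a clique has the fewest outgoing edges, is standard for cut problems (see Downey et al, 2003; Cai, 2008). Leaves of weight zero already appear in Belilovsky et al (2015). Our contribution is to observe that this count applies directly to the norm, so that no projection formula, partition energy or case analysis is needed.

## 2 Hardness of the Norm and Its Dual

This section recalls the norm, constructs the hard instances and proves the theorem. We then show that the hardness persists when the sparsity constraint is inactive.

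### 2.1 The Norm and Its Dual

Let $G$ be a simple graph with $d$ vertices and $m$ arbitrarily oriented edges. Let $D\in\mathbb R^{m\times d}$ be its transposed incidence matrix, so that $(Dw)_{uv}=w_u-w_v$. For $1\le k\le d$ and $1\le s\le m$, put

$$Q_{k,s}:=\{w\in\mathbb R^d:\ \|w\|_0\le k,\ \|w\|_2\le 1,\ \|Dw\|_0\le s\}.$$

The $(k,s)$ support total variation norm $\|\cdot\|_{k,s}$ is the gauge of $\operatorname{conv}(Q_{k,s})$. It is a genuine norm whenever $s$ is at least the maximum degree of $G$, because the compact symmetric set $Q_{k,s}$ then contains every coordinate vector. A linear function has the same maximum on a set as on its convex hull, so the dual norm is

$$\|x\|_{k,s}^*=\max_{w\in Q_{k,s}}\langle x,w\rangle. \tag{1}$$

The input to either evaluation problem is $(D,k,s,x)$.

*Notation* For a vertex set $S$, we write $\mathbf 1_S$ for its indicator vector and $\partial S$ for the set of edges of $G$ with exactly one end in $S$.

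### 2.2 Reduction From Clique

Let $H$ be a simple graph on a set $U$ of $n$ vertices, and let $1\le q\le n$. Fix an integer $\Delta\ge n$. Form $G$ by attaching new leaves to each vertex of $U$ until its degree is $\Delta$, and set

$$x=\mathbf 1_U,\qquad s=q\Delta-q(q-1). \tag{2}$$

If $S\subseteq U$ has $q$ vertices and spans $e(S)$ edges, then summing degrees gives

$$|\partial S|=q\Delta-2e(S)\ \ge\ s,\qquad\text{with equality if and only if $S$ is a clique.} \tag{3}$$

In particular $s\le m$. Also $s-\Delta=(q-1)(\Delta-q)\ge0$, so these parameters define a genuine norm.

**Theorem 1** *Evaluating $\|x\|_{k,s}^*$ is NP-hard, even when $D$ is the transposed incidence matrix of a simple graph and $x\in\{0,1\}^d$.*

*Proof.* Take $\Delta=n$ and $k=q$. The instance is built in polynomial time.

If $S$ is a $q$-clique of $H$, then $\mathbf 1_S/\sqrt q\in Q_{k,s}$ by (3), so $\|x\|_{k,s}^*\ge\sqrt q$.

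Conversely, suppose that $w\in Q_{k,s}$ satisfies $\langle x,w\rangle=\sum_{u\in U}w_u>\sqrt{q-1}$. By Cauchy–Schwarz, $w$ has at least $q$ nonzero entries in $U$. It has at most $q$ nonzero entries in all, so its support $S$ is a $q$-element subset of $U$. Each edge of $\partial S$ joins a nonzero entry of $w$ to a zero entry. Hence $|\partial S|\le\|Dw\|_0\le s$, and $S$ is a clique by (3).

Thus the dual norm is at least $\sqrt q$ if $H$ has a $q$-clique, and at most $\sqrt{q-1}$ otherwise. □

**Corollary 1** *Evaluating $\|x\|_{k,s}$ is NP-hard under the same restrictions.*

Hardness can be transferred between a norm and its dual by general oracle reductions (Friedland and Lim, 2016). Appendix A gives an elementary proof instead, using the same vector $x=\mathbf 1_U$.

### 2.3 Removing the Sparsity Constraint

The proof of Theorem 1 is complete. The instances of Belilovsky et al (2015) have the further feature that $k=d$, although their statement does not require it. We can recover this feature by adding more leaves.

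**Proposition 1** *In the construction of Section 2.2, take $\Delta=5n^2$ and any $k$ with $q\le k\le d$. Then $\|x\|_{k,s}^*\ge\sqrt q$ if $H$ has a $q$-clique, and $\|x\|_{k,s}^*\le\sqrt{q-1/4}$ otherwise. In particular, Theorem 1 holds with $k=d$.*

*Proof.* A $q$-clique gives the lower bound as before. Suppose there is none, and let $w\in Q_{k,s}$. Call an edge *cut* if $w$ differs at its two ends. At most $s\le q\Delta$ edges are cut.

Let $S$ consist of the $q$ vertices of $U$ with the most cut edges to their leaves, with ties broken arbitrarily. If $u\in U\setminus S$, then $q+1\le n$, and $u$ has at most $s/(q+1)$ such edges. The number of leaves of $u$ at which $w$ equals $w_u$ is therefore at least

$$\Delta-n-\frac{q\Delta}{q+1}=\frac{\Delta}{q+1}-n\ \ge\ 4n.$$

Let $L_u$ be a set of $4n$ of these leaves.

Since $S$ is not a clique, (3) gives $|\partial S|>s$. So some edge $ab$ with $a\in S$ and $b\notin S$ has $w_a=w_b$. It follows that the vector

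$$y=\mathbf 1_{S\setminus\{a\}}+\frac12\,\mathbf 1_{\{a,b\}}+\frac1{4n}\sum_{u\in U\setminus S}\mathbf 1_{L_u}$$

satisfies $\langle y,w\rangle=\sum_{u\in U}w_u=\langle x,w\rangle$. The sets in this expression are pairwise disjoint, since $b$ has a neighbour in $S$ and so lies in no $L_u$. By Cauchy–Schwarz,

$$\langle x,w\rangle^2\le\|y\|_2^2=(q-1)+\frac12+\frac{n-q}{4n}\le q-\frac14. \qquad\square$$

These reductions do not depend on exact real arithmetic. The gap between the two cases is at least $\sqrt q-\sqrt{q-1/4}\ge 1/(8d)$, so evaluation to within an additive error of $1/(20d)$ is already NP-hard.

## 3 Conclusions

We have derived the hardness of the dual $(k,s)$ support total variation norm from its definition. The $\ell_0$ and $\ell_2$ constraints force a vector of large objective value to select exactly $k$ vertices, and the variation constraint forces those vertices to form a clique. The construction uses simple graphs and binary inputs, always defines a genuine norm, and extends to $k=d$ and to the primal norm. As in the original reduction, the graphs have unbounded degree, so the argument does not address grids.

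## A Proof of Corollary 1

*Proof.* We reduce from deciding whether a graph $\Gamma$ has a proper 3-colouring, which is NP-complete (Garey et al, 1976). Let $\Gamma$ have $q$ vertices. We use the usual compatibility graph, in the style of the reduction to Clique in Karp (1972). The graph $H$ has vertex set $U=V(\Gamma)\times\mathbb Z_3$. Two vertices $(a,i)$ and $(b,j)$ are adjacent when $a\ne b$ and, in addition, $i\ne j$ or $ab\notin E(\Gamma)$. The $q$-cliques of $H$ are exactly the sets $\{(a,c(a)):a\in V(\Gamma)\}$ with $c$ a proper 3-colouring.

Apply the construction of Section 2.2 to $(H,q)$, with $\Delta=n=3q$ and $k=q$.

If $c$ is a proper colouring, then so are $c+1$ and $c+2$, and the three corresponding cliques $S_0,S_1,S_2$ partition $U$. Each $\mathbf 1_{S_i}/\sqrt q$ lies in $Q_{k,s}$, so the triangle inequality gives

$$\|x\|_{k,s}\le3\sqrt q.$$

If there is no proper colouring, the proof of Theorem 1 gives $\|x\|_{k,s}^*\le\sqrt{q-1/4}$. Since $3q=\langle x,x\rangle\le\|x\|_{k,s}\|x\|_{k,s}^*$, we obtain

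$$\|x\|_{k,s}\ge\frac{3q}{\sqrt{q-1/4}}>3\sqrt q.$$

The two bounds differ by at least $3(\sqrt q-\sqrt{q-1/4})\ge3/(8d)$, so evaluating the norm, even to within $1/(20d)$, decides 3-colourability. Taking $\Delta=5n^2$ and using Proposition 1 gives the same conclusion with $k=d$. □
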